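# How Much Incidental Parameters Bias Can a Penalty Remove? A Sharp Bound for Quantile Regression with Correlated Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far shrinkage of individual effects can reduce the incidental parameters bias of panel quantile regression. We study the large-$N$ limit of the estimator of Harding and Lamarche (2015), to leading order as $T$ grows, replacing their $\ell_1$ penalty by a general and possibly nonconvex function of the individual effect. We assume smooth densities, serially independent ranks, correctly specified controls, and a penalty that either grows more slowly than $T$ or avoids gross errors. The slope bias is then a weighted mean squared error of the fitted effects. Under a sign condition on the weights, the smallest attainable bias is given by a Gaussian Bayes risk. If the effects have an absolutely continuous component of mass $\varrho$ and are otherwise discrete, the best penalty leaves exactly the fraction $\varrho$ of the fixed effects bias. When the effects have a fixed density, no such penalty helps, and an $\ell_1$ penalty of order $\sqrt T$ multiplies the bias by an explicit factor greater than one.

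JEL: C13, C21, C23
Keywords: Shrinkage, Panel Data, Quantile Regression, Incidental Parameters, Lower Bounds

## 1. Introduction

Microeconomic panels often follow thousands of individuals for a modest number of periods. Each individual effect is then estimated with noise, and in a nonlinear model this noise biases the common parameters however many individuals are sampled (Neyman and Scott 1948). Shrinkage is the usual remedy for noisy estimates. This paper asks how much of the bias it can remove in quantile regression.

Koenker (2004) introduced $\ell_1$ shrinkage of individual effects shared by several quantiles, and Lamarche (2010) studied the choice of tuning parameter. Harding and Lamarche (2015), henceforth HL, add a flexible function of the covariate history, extending Abrevaya and Dahl (2008), and penalize only the remaining part of each effect. A central argument of HL is that penalization makes the estimated effects less noisy and thereby lowers the incidental parameters bias. Their evidence for this is from simulations. Their asymptotic theory concerns long panels in which the bias is negligible, as does that of Kato, Galvao and Montes-Rojas (2012), Galvao, Gu and Volgushev (2020), and Lamarche and Parker (2023).

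The bias of the unpenalized estimator at a single quantile is now understood. Galvao and Kato (2016) derive its $1/T$ term for a smoothed criterion. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) derive it without smoothing, using the fact that the fitted effect is an order statistic of fixed rank. That representation is lost under a general penalty, or when several quantiles share one effect.

We obtain the leading bias for a whole class of penalties and then minimize it over the class. The class contains $\ell_1$, $\ell_0$ and folded concave penalties of size $o(T)$, restrictions to a fine grid, and any other penalty whose fitted quantiles avoid gross errors. Under the regularity conditions summarized in Section 3, there are three results.

First, the slope bias depends on the penalty only through the mean squared error of the fitted effects (Theorem 1). This confirms the mechanism that HL describe. Second, under a sign condition, the bias is bounded below by a Bayes risk in a Gaussian location problem (Theorem 2). Third, an explicit penalty that uses the distribution of the effects attains the bound (Theorem 3). HL assume that the effects have a density, and in that case the bound *equals the bias of the unpenalized estimator*. An $\ell_1$ penalty of the order they consider makes any nonzero leading bias strictly larger.

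Theorem 1 has the form of a small measurement error expansion (Chesher 1991; see Hausman, Liu, Luo and Palmer 2021 for errors in the response of a quantile model). It does not follow from such an expansion, because the error in a fitted effect depends on the same observations that enter the slope equation. This dependence is of order $1/T$ and matters in other models. In the normal variance problem of Neyman and Scott, for instance, moving each fitted mean one standard error away from the sample mean removes the bias. We show that in quantile regression the dependence shifts all of an individual's residuals by nearly the same amount, so the intercepts absorb it.

Our results concern the $N\to\infty$ limit of the estimator, expanded as $T\to\infty$. They give neither a sampling distribution under joint growth nor a ranking at a given small $T$. They also do not cover adjustments that depend on the common parameters, such as those of Arellano and Bonhomme (2009) and Bester and Hansen (2009).

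Section 2 introduces the model and the penalties. Section 3 states the results, Section 4 works out two designs, and Section 5 concludes. Formal assumptions and proofs are in the Appendix.

## 2. Models and Estimators

Individuals are independent and identically distributed, and we omit their index. For $t=1,\dots,T$, let

$$y_t=x_t'\beta(u_t)+g(z,u_t)+a. \tag{2.1}$$

Here $x_t\in\mathbb R^p$ contains no constant, and $z$ collects $x_1,\dots,x_T$ and any time-invariant covariates. The ranks $u_t$ are uniform on $(0,1)$, the effect $a$ has distribution $\pi$, and $z,a,u_1,\dots,u_T$ are independent. The map $\tau\mapsto x_t'\beta(\tau)+g(z,\tau)$ is strictly increasing. This is model (5.8) of HL with serially independent ranks. The function $g$ and the distributions of $z$ and $a$ may change with $T$.

Fix quantiles $0<\tau_1<\dots<\tau_J<1$ and positive weights $\omega_j$ that sum to one. Write $g_j(z)=g(z,\tau_j)$ and $X_t=(1,x_t')'$. Let $F_{tj}$ and $f_{tj}$ be the distribution function and density, given $z$, of

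$$e_{tj}=y_t-x_t'\beta(\tau_j)-g_j(z)-a .$$

The design enters through the time averages

$$\hat\Omega_j=\frac1T\sum_t f_{tj}(0)X_tX_t',\qquad \hat d_j=\frac1T\sum_t f_{tj}'(0)X_t .$$

We sort individuals into finitely many *types* $\chi=\chi(z)$, within which these averages vary only at order $T^{-1/2}$. Put $\Omega_j=E[\hat\Omega_j\mid\chi]$ and $d_j=E[\hat d_j\mid\chi]$. The controls are required to include type indicators.

**Example 1.** If the $x_t$ are bounded and iid and $g(z,\tau)=g_0(z)+\beta_0(\tau)$, one type suffices. The controls may be Mundlak averages, Chamberlain projections or additive splines, provided that they span $g_0$ and include intercepts.

**Example 2.** If the distribution of the regressors in Example 1 depends on discrete demographics, the demographic cells serve as types.

**Example 3.** If the control functions are unrestricted, any design with uniformly nonsingular $\hat\Omega_j$ is allowed. Types are obtained by rounding $(\hat\Omega_j,\hat d_j)_{j\le J}$ to a grid of mesh $T^{-1/2}$.

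### 2.1. Estimation procedures

Let $\rho_\tau(e)=e(\tau-1\{e\le0\})$. The penalized estimator minimizes the sample analogue of

$$M_T(b,\gamma)=E\min_{\alpha\in\mathbb R}\Big\{\sum_{j=1}^J\sum_{t=1}^T\omega_j\rho_{\tau_j}\big(y_t-x_t'b_j-\gamma_j(z)-\alpha\big)+P(\alpha)\Big\} \tag{2.2}$$

over slopes $b\in\mathcal B$ and control functions $\gamma\in\mathcal G$. HL take $P(\alpha)=\lambda_T|\alpha|$. We call the case $P=0$ the fixed effects estimator.

From now on $(b,\gamma)$ denotes any minimizer of $M_T$, and $\hat a$ denotes the smallest inner minimizer at $(b,\gamma)$. The *incidental parameters bias* is $b_j-\beta(\tau_j)$. When $\mathcal G$ is finite dimensional and $P(\alpha)\to\infty$ as $|\alpha|\to\infty$, minimizers exist, and Wald's consistency argument shows that the estimator approaches them as $N\to\infty$. Uniqueness is not needed below.

The errors in an individual's fitted intercepts and slopes are $\hat\theta=(\hat\theta_1,\dots,\hat\theta_J)$, where

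$$\hat\theta_j=\big(\gamma_j(z)+\hat a-g_j(z)-a,\ \ (b_j-\beta(\tau_j))'\big)'.$$

We write $\Delta=\gamma_1(z)+\hat a-g_1(z)-a$ for the error in the fitted total effect.

### 2.2. The class of penalties

A penalty is a lower semicontinuous function $P:\mathbb R\to[0,\infty]$ that is finite somewhere. It may depend on $T$, on the type, and on the true distribution of the data. It may not depend on the outcomes or on the arguments of $M_T$.

The loss in (2.2) is $T$-Lipschitz in $\alpha$. Replacing $P$ by $\min_v\{P(\alpha+v)+2T|v|\}$ therefore changes neither the inner minimum nor its minimizers, so we take $P$ to be $2T$-Lipschitz. We require *one* of the following conditions.

**(P1)** For some $\varepsilon_T\to0$, $\ |P(\alpha)-P(\alpha')|\le\varepsilon_TT(1+|\alpha-\alpha'|)$ for all $\alpha,\alpha'$ and all types.

**(P2)** For every $\epsilon>0$, $\ E\big[\|\hat\theta\|\,1\{\|\hat\theta\|>\epsilon\}\big]=o(1/T)$.

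Condition (P1) covers every $o(T)$-Lipschitz penalty, the penalty $\lambda_T1\{\alpha\ne0\}$ with $\lambda_T=o(T)$, and the restriction of $\alpha$ to a lattice of vanishing mesh. HL's Assumption 6 has $\lambda_T=O(\sqrt T)$. Condition (P2) allows a penalty of any shape and size, as long as errors of fixed magnitude are rare. Section 4.2 shows that some such condition is necessary.

## 3. Asymptotic Bias

Assumptions 1–3 of the Appendix require bounded regressors, errors with two moments, an integrable effect, and smooth positive densities near the quantiles. They also require a nonsingular design within each type, and controls that contain the true $g_j$ and the type indicators.

Write the first column of $\Omega_j$ as $H_j(1,\tilde x_j')'$, so that $\tilde x_j$ is a density-weighted mean of the regressors. Define

$$\Pi_j=(-\tilde x_j,\ I_p),\qquad \Gamma_j=E[\Pi_j\Omega_j\Pi_j'],\qquad B_j=-\tfrac12\Gamma_j^{-1}\Pi_jd_j,$$

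$$H=\sum_j\omega_jH_j,\qquad V=\sum_{j,k}\omega_j\omega_k(\tau_j\wedge\tau_k-\tau_j\tau_k),\qquad \sigma^2=V/H^2 .$$

The quantities $B_j$, $H$ and $\sigma$ are functions of the type and do not depend on the penalty. The standard error of an unpenalized effect is $\varsigma=\sigma/\sqrt T$.

**THEOREM 1.** *Under Assumptions 1–3 and either (P1) or (P2), for every $j$,*

$$b_j-\beta(\tau_j)=E\big[B_j(\Delta^2\wedge1)\big]+o\big(E[\Delta^2\wedge1]+T^{-1}\big).$$

With one type, the direction of the leading bias is fixed by the design, and the penalty controls only its length. To bound the length, let $Z$ be standard normal and independent of $a$, and define

$$R(\pi,s)=s^{-2}\inf_\xi E\big(\xi(a+sZ)-a\big)^2\in[0,1],$$

where the infimum is over measurable functions.

**THEOREM 2.** *Under the conditions of Theorem 1, suppose that there are unit vectors $h=h_T$ and a constant $c_0>0$ with $h'B_j\ge c_0$ for every type. Then*

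$$h'\big(b_j-\beta(\tau_j)\big)\ \ge\ \frac1T\,E\big[h'B_j\,\sigma^2R(\pi,\varsigma)\big]-o(T^{-1}).$$

With one type, the sign condition only says that $B_j$ is bounded away from zero, since we can take $h=B_j/\|B_j\|$. With several types it says that their biases do not offset each other. It holds, for example, with one regressor and errors equal to $(s_0+s_1x_t)$ times an iid variable, provided that $s_1\neq0$ and the density of that variable has nonzero slope at its $\tau_j$-quantile. In that case $\Pi_jd_j$ is a weighted covariance between $x_t$ and a fixed multiple of $1/(s_0+s_1x_t)$.

The bound is attained. The construction uses Gribonval's (2011) observation that a posterior mean in Gaussian noise solves a penalized least squares problem. Let $\mathrm{Hub}_K(y)$ equal $y^2/2$ for $|y|\le K$ and $K|y|-K^2/2$ otherwise. Let $\varphi_K$ be the density proportional to $\exp(-\mathrm{Hub}_K)$, and let $q_K$ be its convolution with the law of $a/\varsigma$. Set

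$$P_K(\alpha)=\frac VH\,\sup_y\Big\{-\log q_K(y)-\tfrac12(y-\alpha/\varsigma)^2\Big\}. \tag{3.1}$$

**THEOREM 3.** *Under Assumptions 1–3, there is a sequence $K_T\to\infty$ such that the penalties $P_{K_T}$ satisfy (P1), tend to infinity with $|\alpha|$, and give, for every $j$,*

$$b_j-\beta(\tau_j)=\frac1T\,E\big[B_j\,\sigma^2R(\pi,\varsigma)\big]+o(T^{-1}).$$

The penalty (3.1) requires knowledge of $\pi$ and $H$, so it serves as a benchmark. Wu and Verdú (2011) call the limit of $R(\pi,s)$ as $s\to0$ the MMSE dimension of $\pi$. They prove that if $\pi=(1-\varrho)\pi_d+\varrho\pi_c$, with $\pi_d$ discrete and $\pi_c$ absolutely continuous, then the limit is $\varrho$. Write $\bar B_j=E[B_j\sigma^2]$.

**COROLLARY 1.** *Under Assumptions 1–3, the fixed effects estimator has bias $\bar B_j/T+o(1/T)$. Suppose also that the sign condition of Theorem 2 holds and that $\pi=(1-\varrho)\pi_d+\varrho\pi_c$ does not change with $T$. Then every sequence of penalties satisfying (P1) or (P2) has*

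$$\liminf_{T\to\infty}\ \frac{h'(b_j-\beta(\tau_j))}{h'\bar B_j/T}\ \ge\ \varrho,$$

*and the ratio converges to $\varrho$ for the penalties of Theorem 3.*

For $J=1$, the constant $\bar B_j$ has the form found by Galvao and Kato (2016), Arellano, Higgins and Weidner (2026), and Chiang and Wu (2026).

HL's Assumption 2 gives $\varrho=1$. In their setting, then, no penalty in the class removes any fraction of the leading bias, even if $\pi$ and $g$ are known. Shrinkage does help when $\pi$ has atoms. It also helps when the spread of $\pi$ is comparable to the noise: if $\pi=\mathcal N(0,v/T)$, then $R=v/(v+\sigma^2)$.

The next result locates the $\ell_1$ penalty relative to the bound. It needs no sign condition.

**COROLLARY 2.** *Under Assumptions 1–3, let $P(\alpha)=\lambda_T|\alpha|$ with $\lambda_T/\sqrt{VT}\to k\in[0,\infty)$. Let $a$ equal zero with probability $1-\varrho$ and otherwise follow a fixed absolutely continuous law with median zero. Then*

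$$b_j-\beta(\tau_j)=\Big\{\varrho(1+k^2)+(1-\varrho)E(|Z|-k)_+^2\Big\}\frac{\bar B_j}{T}+o(T^{-1}).$$

The factor in braces is the soft thresholding risk of Donoho and Johnstone (1994). Table 3.1 compares its minimum over $k$ with the bound.

| Share $\varrho$ of nonzero effects | 0.10 | 0.25 | 0.50 | 1 |
|---|---|---|---|---|
| Best penalty in the class | 0.10 | 0.25 | 0.50 | 1 |
| Best $\ell_1$ penalty of order $\sqrt T$ | 0.33 | 0.58 | 0.83 | 1 |

TABLE 3.1. *Fraction of the leading fixed effects bias that remains.*

When $\varrho=1$, the $\ell_1$ penalty multiplies the leading bias of every slope at every quantile by $1+k^2$. This has two consequences. First, if $\bar B_j$ is bounded away from zero, the limit of the estimator moves with $k$ in a correctly specified model. Such movement, which HL use as a specification test, is therefore not by itself evidence of endogeneity. Second, the known value $\lambda_T=\sqrt{VT}$ doubles the leading bias. Twice the unpenalized slope minus this penalized slope thus has bias $o(1/T)$. The bound restricts a single penalized fit, and it can be beaten by combining fits.

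## 4. Two Designs

### 4.1. The location-scale design of HL

HL's Design 3 has iid uniform regressors on $(0,1)$, $a\sim\mathcal N(0,1)$, and

$$y_t=-1+2\sum_sx_s+a+(1+x_t)\big(2+\Phi^{-1}(u_t)\big).$$

This is a case of Example 1. With $n_j=\Phi^{-1}(\tau_j)$ and $\varphi=\Phi'$, we have $f_{tj}(0)=\varphi(n_j)/(1+x_t)$ and $f_{tj}'(0)=-n_j\varphi(n_j)/(1+x_t)^2$. Hence

$$B_j=\frac{n_j}{2}\cdot\frac{(\log2)^2-1/2}{(3/2)\log2-1}\approx-0.246\,n_j .$$

If the first quartile is fitted alone, the smallest leading bias over the class is about $0.64/T$. If the three quartiles are fitted jointly with equal weights, the smallest leading bias at the first quartile is about $0.40/T$. Both values are attained at $P=0$. The gain comes from sharing the effect across quantiles, which lowers $\sigma^2$ from 3.86 to 2.43.

### 4.2. A heavy penalty can be unbiased by coincidence

Take $J=1$, $\tau\ne1/2$ and $n=\Phi^{-1}(\tau)$. Let the $x_t$ be iid fair binary variables, let $y_t=a+(1+x_t)\Phi^{-1}(u_t)$, and let $\mathcal G$ consist of the constants. Then $\beta(\tau)=n$ and $B_1=-n/4\neq0$.

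The curve $v\mapsto(\Phi(n-v),\Phi(n-v/2))$ runs from $(1,1)$ to $(0,0)$, and its points at $v=\pm1$ lie on opposite sides of the diagonal. So $(\tau,\tau)$ is interior to the convex hull of its points at $\pm1$ and $\pm v_1$, for large $v_1$. This remains true when each point is averaged over a narrow normal distribution. There is consequently a mixture $\pi$ of four normals such that

$$\Pr\big(y_t\le(1+x_t)n\mid x_t\big)=\tau .$$

The penalty $2T|\alpha|$ forces $\hat a=0$, so (2.2) becomes pooled quantile regression, and $b_1=n$ for every $T$. Thus Theorem 2 is false if both (P1) and (P2) are dropped.

## 5. Conclusions

For the penalties and designs considered here, the leading incidental parameters bias is a weighted mean squared error of the fitted effects. When the weights share a sign, minimizing the bias is a Gaussian denoising problem, and its Bayes risk is the exact limit of what penalization can achieve. With a fixed density for the effects, the fixed effects estimator already reaches this limit.

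## Appendix A. Technical Appendix

### A.1. Assumptions and notation

Positive constants $c,C,\kappa$ do not depend on $T$, and $T$ is taken to be large. We write $E[\,\cdot\,;\mathcal S]$ for an expectation restricted to an event $\mathcal S$, and $u=(u_1,\dots,u_T)$.

**ASSUMPTION 1.** *Model (2.1) holds and $E|a|<\infty$. Almost surely, $\|x_t\|\le C$ and $E[e_{tj}^2\mid z]\le C$. The densities $f_{tj}$ exist and, on $[-\kappa,\kappa]$, are twice differentiable with $1/C\le f_{tj}\le C$ and $|f_{tj}'|+|f_{tj}''|\le C$.*

**ASSUMPTION 2.** *For each $T$, the type $\chi(z)$ takes finitely many values. The eigenvalues of each $\Omega_j$ are at least $1/C$, and $E\|\hat\Omega_j-\Omega_j\|^4+E\|\hat d_j-d_j\|^4\le CT^{-2}$.*

**ASSUMPTION 3.** *$\mathcal B$ is a fixed compact set with $(\beta(\tau_j))_{j\le J}$ in its interior. $\mathcal G$ is a linear space of integrable $\mathbb R^J$-valued functions of $z$ that contains $(g_j)_{j\le J}$ and every $\mathbb R^J$-valued function of $\chi$.*

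Let $\delta_j=b_j-\beta(\tau_j)$. For $\theta=(\theta_j)_{j\le J}$ with $\theta_j\in\mathbb R^{1+p}$, define

$$L(\theta)=\frac1T\sum_{j,t}\omega_j\{\rho_{\tau_j}(e_{tj}-X_t'\theta_j)-\rho_{\tau_j}(e_{tj})\},\qquad \bar L(\theta)=E[L(\theta)\mid z],$$

$$Q(\theta)=\sum_j\omega_j\big(\tfrac12\theta_j'\Omega_j\theta_j-\theta_j'U_j\big),\qquad U_j=\frac1T\sum_tX_t(\tau_j-1\{u_t\le\tau_j\}).$$

The function $L$ is convex and $C$-Lipschitz, and it depends only on $(z,u)$. Let $\iota$ have blocks $\iota_j=(1,0')'$. Then

$$Q(v\iota)=\tfrac12Hv^2-v\bar U,\qquad \bar U=\frac1T\sum_{j,t}\omega_j(\tau_j-1\{u_t\le\tau_j\}), \tag{A.1}$$

which depends on $z$ only through $\chi$.

Put $s=\gamma_1(z)-g_1(z)$. Then $\hat a=a-s+\Delta$ and $\hat\theta=\theta^0+\Delta\iota$, where $\theta^0$ is a function of $z$ and $|\Delta|+\|\theta^0\|\le C\|\hat\theta\|$. The error $\Delta$ is the smallest minimizer of

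$$v\mapsto L(\theta^0+v\iota)+P(a-s+v)/T. \tag{A.2}$$

Up to a term free of the parameters, $M_T/T$ is the expected minimum of (A.2).

Call $z$ *typical* if $\|\hat\Omega_j-\Omega_j\|+\|\hat d_j-d_j\|\le T^{-1/8}$ for all $j$. By Assumption 2, this fails with probability $O(T^{-3/2})$.

### A.2. Auxiliary lemmas

**LEMMA 1.** *There are $\kappa_1>0$ and an event $\mathcal E$ with $\Pr(\mathcal E^c\mid z)\le CT^{-4}$ such that the following hold on $\mathcal E$ for typical $z$. If $\|\theta\|\le\kappa_1$, the Hessian of $\bar L$ lies between $cI$ and $CI$, $\ |L(\theta)-\bar L(\theta)|\le T^{-1/4}$, and*

$$|L(\theta)-Q(\theta)|\le C\|\theta\|^3+CT^{-1/8}(\|\theta\|^2+T^{-1}). \tag{A.3}$$

*For each fixed $\epsilon\in(0,\kappa_1]$ and large $T$, $L(\theta)\ge c\epsilon\|\theta\|$ whenever $\|\theta\|\ge\epsilon$.*

*Proof.* Choose $\kappa_1$ so that $|X_t'v|\le\kappa/2$ for $\|v\|\le\kappa_1$. Assumptions 1 and 2 give the Hessian bounds and $\bar L(\theta)=\frac12\sum_j\omega_j\theta_j'\hat\Omega_j\theta_j+O(\|\theta\|^3)$. Knight's (1998) identity gives

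$$L(\theta)-\bar L(\theta)=\sum_j\omega_j\theta_j'\Big(-U_j+\int_0^1\mathbb G_j(l\theta_j)\,dl\Big),$$

where

$$\mathbb G_j(v)=\frac1T\sum_tX_t\big[1\{e_{tj}\le X_t'v\}-1\{e_{tj}\le0\}-F_{tj}(X_t'v)+\tau_j\big].$$

Given $z$, the summands are independent, centered and bounded, with variance at most $C\|v\|$. Apply Bernstein's inequality on a $T^{-1}$-net of the ball. With conditional probability at least $1-CT^{-4}$, we have $\|U_j\|\le C\sqrt{\log T/T}$ and, at all net points,

$$\|\mathbb G_j(v)\|\le C\sqrt{\|v\|\log T/T}+C\log T/T,\qquad \#\{t:|e_{tj}-X_t'v|\le C/T\}\le C\log T.$$

The second bound extends the first to the whole ball. Both approximations follow, since Young's inequality gives

$$\|\theta\|^{3/2}\sqrt{\log T/T}+\|\theta\|\log T/T\le CT^{-1/8}(\|\theta\|^2+T^{-1}).$$

Finally, $L\ge c\epsilon^2$ on the sphere of radius $\epsilon$. Convexity and $L(0)=0$ give the last claim. □

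Fix a small $\kappa_0>0$, depending only on the constants in the assumptions. Call $z$ *regular* if it is typical and $\|\theta^0\|\le\kappa_0$, and denote this event by $\mathcal R$.

**LEMMA 2.** *Under (P1) or (P2), there are $r=r_T\to0$ with $r\ge T^{-1/9}$ and, for regular $z$, closed intervals $I(z)\subset[-C\kappa_0,C\kappa_0]$ of length $2r$ with the following property. Let $\bar\Delta$ be the smallest minimizer of (A.2) over $I(z)$ on $\mathcal R$, and let $\bar\Delta=0$ otherwise. Put*

$$\mathcal A=\mathcal R\cap\mathcal E\cap\{\Delta=\bar\Delta\},\qquad D=L(\hat\theta)+\{P(\hat a)-P(a-s+\bar\Delta)\}/T.$$

*Then $\Pr(\mathcal R\setminus\mathcal A)=o(1/T)$ and $E[D;\mathcal A^c]\ge c\Pr(\mathcal R^c)-o(1/T)$.*

*Proof.* Under (P1), take $r=\varepsilon_T^{1/3}+T^{-1/9}$. For regular $z$, center $I(z)$ at the minimizer $v_0$ of $v\mapsto\bar L(\theta^0+v\iota)$. The Hessian bounds give $|v_0|\le C\kappa_0$.

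On $\mathcal E$, moving from $v_0$ to $v_0\pm r$ raises $L$ by at least $cr^2-2T^{-1/4}\ge cr^2/2$. By convexity, moving to any $v\notin I(z)$ raises it by at least $cr|v-v_0|/2$. This exceeds the possible saving $\varepsilon_T(1+|v-v_0|)$ in the penalty term. Hence $\mathcal A=\mathcal R\cap\mathcal E$.

Let $\bar e=T^{-1}\sum_{j,t}|e_{tj}|$. Since $\mathcal B$ is bounded, $L(\hat\theta)\ge c|\Delta|-C(1+\bar e)$. Then (P1) gives $D\ge-C(1+\bar e)$ everywhere. As $E[\bar e^2\mid z]\le C$, atypical $z$ and $\mathcal E^c$ together contribute at least $-CT^{-3/2}$ to $E[D;\mathcal A^c]$. On the rest of $\mathcal A^c$, $z$ is typical, $\bar\Delta=0$ and $\|\hat\theta\|\ge c\kappa_0$. There Lemma 1 gives $D\ge c\|\hat\theta\|-\varepsilon_T(1+\|\hat\theta\|)$, which is bounded away from zero.

Under (P2), let $r\to0$ so slowly that $E[1+\|\hat\theta\|;\|\hat\theta\|>r]=o(1/T)$, and take $I(z)=[-r,r]$. If $z$ is typical, $\mathcal E$ holds and $\|\hat\theta\|\le r$, then $\mathcal A$ holds. So $\Pr(\mathcal A^c)=o(1/T)$. Since $|D|\le C(1+\|\hat\theta\|)$, also $E[|D|;\mathcal A^c]=o(1/T)$. □

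Define

$$m=E[\bar\Delta\mid z],\quad W=\bar\Delta-m,\quad \mu=(\theta^0+m\iota)1_{\mathcal R},\quad \nu_z=E[W^2\mid z]+T^{-1},\quad \nu=E\nu_z .$$

Then $|W|\le2r$ and $\|\mu\|\le C\kappa_0$, and both vanish off $\mathcal R$. On $\mathcal A$ we have $\hat\theta=\mu+W\iota$. The next lemma shows that the systematic part $\mu$ is negligible. It compares the solution with a competitor that pays exactly the same expected penalty.

**LEMMA 3.** *$E\|\mu\|^2+\Pr(\mathcal A^c)=o(\nu)$, and $ED=EQ(W\iota)+o(\nu)$.*

*Proof.* For each type, draw one covariate vector from the law of $z$ given that type, independently of everything else. Let $z^*$ be the draw for the type $\chi(z)$. A star denotes evaluation at $(z^*,a,u)$, which has the same law and the same type as $(z,a,u)$.

Given the draws, $s^*-m^*$ is a function of $\chi$. So the slopes $\beta(\tau_j)$ and the controls $g_j+s^*-m^*$ are feasible. With the choice $\alpha=a-s^*+\bar\Delta^*$, their error vector is $W^*\iota$. Use the optimality of $(b,\gamma)$ and average over the draws. Since $EP(a-s^*+\bar\Delta^*)=EP(a-s+\bar\Delta)<\infty$, we obtain

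$$ED\le EL(W^*\iota)=EQ(W^*\iota)+o(\nu)=EQ(W\iota)+o(\nu). \tag{A.4}$$

The first equality uses (A.3) and $|W^*|\le2r$; on the exceptional event, of probability $o(1/T)$, both integrands are bounded. The second uses (A.1).

On $\mathcal A$, (A.3) gives

$$D\ge Q(\mu+W\iota)-C\kappa_0\|\mu\|^2-Cr(W^2+T^{-1}).$$

The variable $Q(\mu+W\iota)$ is bounded and vanishes off $\mathcal R$. Since $E[W\mid z]=0$ and $E[U_j\mid z]=0$, its mean is $EQ(W\iota)+\frac12\sum_j\omega_jE\mu_j'\Omega_j\mu_j$. For small $\kappa_0$, Lemma 2 therefore yields

$$ED\ge EQ(W\iota)+cE\|\mu\|^2+c\Pr(\mathcal R^c)-o(\nu).$$

Together with (A.4), this proves both claims. □

For the next two lemmas, fix a regular $z$. Put $I'=I(z)-m\subset[-2r,2r]$ and $\eta_{tk}=e_{tk}-X_t'\mu_k$. Then $W$ is the smallest minimizer over $I'$ of

$$G(v)=\sum_{t,k}\omega_k\rho_{\tau_k}(\eta_{tk}-v)+P(a-s+m+v).$$

Define the *state* of observation $t$ as the slope of its loss on $I'$, that is, the function $v\mapsto\sum_k\omega_k(1\{\eta_{tk}<v\}-\tau_k)$. Given $(z,a)$, the states are independent, and $W$ is a symmetric function of them. All states take values in one interval of length one.

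We have $u_t=F_{tk}(e_{tk})$. Hence there is $\varpi=C(\|\mu\|+r)$ such that the kink $\eta_{tk}$ lies below $I'$ if $u_t<\tau_k-\varpi$, and above $I'$ if $u_t>\tau_k+\varpi$. Let $\tau_*$ be one third of the smallest gap among $0,\tau_1,\dots,\tau_J,1$, and take $\kappa_0$ so small that $\varpi<\tau_*$. Two facts follow.

**(F1)** If $\eta_{tj}\in I'$, the state is determined by $j$ and $\eta_{tj}$, through a rule that does not depend on $t$.

**(F2)** If $u_t$ is farther than $\varpi$ from every $\tau_k$, the state is the constant $\sum_k\omega_k(1\{u_t<\tau_k\}-\tau_k)$. So the laws of any two states are within $2J\varpi$ in total variation.

Let $W^\pm$ be the smallest minimizers over $I'$ of $G(v)\mp2v$, and let $\ell=W^+-W^-$.

**LEMMA 4.** *If at most two states are changed arbitrarily, the smallest minimizer stays in $[W^-,W^+]$. Moreover, $E[\ell\mid z]\le C\nu_z$.*

*Proof.* Adding a nondecreasing function to an objective cannot increase its smallest minimizer. Changing two states adds to $G$ a function with slope in $[-2,2]$. This proves the first claim.

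Call $t$ *outer* if $u_t<\tau_*$ or $u_t>1-\tau_*$. Condition on $a$, on the set of outer indices and on the other ranks. Let $n_0$ be the number of outer indices. The number $n$ of them with $u_t>1-\tau_*$ is binomial$(n_0,1/2)$, with mass function $\mathsf p$.

By (F2), $G(v)=G_0(v)-nv$ on $I'$ up to a constant, where $G_0$ is fixed by the conditioning. For any integer $k$, let $w(k)$ be the smallest minimizer of $G_0(v)-kv$ over $I'$. Then $W=w(n)$ and $W^\pm=w(n\pm2)$, so the conditional mean of $\ell$ is

$$\sum_kw(k)\{\mathsf p(k-2)-\mathsf p(k+2)\}.$$

Except with probability $e^{-cT}$, we have $n_0\ge\tau_*T$. For $|k-n_0/2|\le n_0/4$, the ratios of binomial coefficients give

$$|\mathsf p(k\pm2)/\mathsf p(k)-1|\le C(|k-n_0/2|+1)/n_0 .$$

The other values of $k$ contribute $O(e^{-cT})$, because $|w|\le2r$. The Cauchy–Schwarz inequality now gives

$$E[\ell\mid z]\le C\sqrt{E[W^2\mid z]/T}+Ce^{-cT}\le C\nu_z. \qquad\square$$

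Given $(z,a)$, each kink has a density. Almost surely, the kinks in $I'$ are therefore distinct and interior, and the penalty term of $G$ is differentiable at them. Define scores $\Lambda_{tk}=1\{\eta_{tk}<W\}$ when $\eta_{tk}\ne W$. If one kink equals $W$, define its score by

$$\sum_{t,k}\omega_k(\Lambda_{tk}-\tau_k)+P'(a-s+m+W)=0. \tag{A.5}$$

The one-sided optimality conditions at $W$ place this score in $[0,1]$.

**LEMMA 5.** *There is $\zeta_j=\zeta_j(z)$, the same for all $t$, with $|\zeta_j|\le C\nu_z$ and*

$$E[\Lambda_{tj}\mid z]-\tau_j=f_{tj}(0)(X_t'\mu_j+\zeta_j)+\tfrac12f_{tj}'(0)E[W^2\mid z]+O(\|\mu\|^2+r\nu_z),$$

*uniformly in $t$ and regular $z$.*

*Proof.* All expectations are conditional on $z$. Let $\Lambda_t(\eta)$ be the value of $\Lambda_{tj}$ when $\eta_{tj}=\eta$, holding $a$ and the other observations fixed. It is defined for almost every $\eta$, and

$$E\Lambda_{tj}=E\int\Lambda_t(\eta)f_{tj}(X_t'\mu_j+\eta)\,d\eta .$$

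By Lemma 4, $\Lambda_t(\eta)-1\{\eta<W\}$ vanishes outside $[W^-,W^+]$. Call its integral $\zeta_{tj}$, so that $|\zeta_{tj}|\le\ell$. On that interval the density equals $f_{tj}(0)+O(\varpi)$. Therefore

$$E\Lambda_{tj}=EF_{tj}(X_t'\mu_j+W)+f_{tj}(0)E\zeta_{tj}+O(\varpi E\ell). \tag{A.6}$$

Take $t\neq1$, and fix $a$ and all observations other than $1$ and $t$. By (F1) and symmetry, there is a single function $\Psi$ with

$$\int_{I'}\Lambda_t(\eta)\,d\eta=\Psi(\text{state of }1),\qquad \int_{I'}\Lambda_1(\eta)\,d\eta=\Psi(\text{state of }t).$$

By Lemma 4, the oscillation of $\Psi$ is at most $\ell$, whatever the two actual states are. Then (F2) gives $|E\zeta_{tj}-E\zeta_{1j}|\le2J\varpi E\ell$.

Set $\zeta_j=E\zeta_{1j}$. Since $\nu_z\le5r^2$,

$$\varpi E\ell\le C(\|\mu\|+r)\nu_z\le C(\|\mu\|^2+r\nu_z).$$

Finally, expand $F_{tj}$ in (A.6) to second order at zero, using $EW=0$ and $|W|\le2r$. □

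The last two lemmas reduce the estimation of the effects to a Gaussian problem. Let $Z_T=\sqrt{T/V}\,\bar U$. It has unit variance and is asymptotically normal. By quantile coupling, we may construct a standard normal $Z$, with $(u,Z)$ independent of $(z,a)$, such that $E(Z_T-Z)^2\to0$. Put

$$A=\frac a\varsigma,\qquad Y=A+Z,\qquad \hat A=A+\frac W\varsigma,\qquad S=\frac{s-m}\varsigma,\qquad \tilde P(\alpha)=\frac HVP(\varsigma\alpha).$$

Then $S$ is a function of $z$, and

$$a-s+\bar\Delta=\varsigma(\hat A-S),\qquad \frac HV\,TQ(\varsigma v\iota)=\tfrac12v^2-vZ_T. \tag{A.7}$$

Let $\xi_K(y)$ be the smallest minimizer of $\frac12(\alpha-y)^2+\tilde P(\alpha-S)$ over $|\alpha-y|\le K$. It depends only on $y$ and $z$.

**LEMMA 6.** *If $T\nu$ is bounded, then $(\hat A-\xi_K(Y))1\{|\hat A-Y|\le K\}\to0$ in probability for each fixed $K$.*

*Proof.* By Lemma 3, $\Pr(\mathcal A)\to1$ and $TE\|\mu\|^2\to0$. On $\mathcal A$, the point $\hat A$ minimizes

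$$\frac HV\,TL\big(\mu+\varsigma(\alpha-A)\iota\big)+\tilde P(\alpha-S)$$

over all $\alpha$. By (A.3), (A.7) and $\sqrt TU_j=O_p(1)$, the first term is $\frac12(\alpha-Y)^2-\frac12Z^2+o_p(1)$, uniformly over $|\alpha-Y|\le K$. So on $\mathcal A\cap\{|\hat A-Y|\le K\}$, the point $\hat A$ solves the problem defining $\xi_K(Y)$ up to an error $o_T=o_p(1)$ in the objective.

Fix $\epsilon>0$, and suppose that $\hat A>\xi_K(Y+\epsilon)$. Both points are then feasible for the problems at $Y$ and at $Y+\epsilon$. Adding the two optimality inequalities cancels the penalty and leaves $\epsilon\{\hat A-\xi_K(Y+\epsilon)\}\le o_T$. The other side is symmetric, and the same argument without error shows that $\xi_K$ is nondecreasing. Hence

$$|\hat A-\xi_K(Y)|\le\xi_K(Y+\epsilon)-\xi_K(Y-\epsilon)+o_T/\epsilon .$$

Given $(z,a)$, the variable $Y$ is normal with unit variance, and $|\xi_K(y)-y|\le K$. The increment on the right therefore has mean at most $2\epsilon+2K\epsilon$. Let $T\to\infty$ and then $\epsilon\to0$. □

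**LEMMA 7.** *Suppose that $\tilde P$ is $K$-Lipschitz for a fixed $K$. Let $y-\psi(y)$ be the smallest minimizer of $\frac12(\alpha-y)^2+\tilde P(\alpha)$. Then (P1) holds, $T\nu$ is bounded, $E[\psi(Y-S)\mid z]\to0$ in probability, and*

$$E\big(\hat A-A-Z+\psi(Y-S)\big)^2\to0. \tag{A.8}$$

*Proof.* The penalty $P$ is $K\sqrt{VT}$-Lipschitz, which gives (P1). On $\mathcal A$, optimality gives $L(\mu+W\iota)-L(\mu)\le C|W|/\sqrt T$. By (A.3),

$$\tfrac12HW^2\le C|W|(\|\mu\|+|\bar U|+T^{-1/2})+C\|\mu\|^2+Cr(W^2+T^{-1}).$$

Thus $TW^2\le C(1+Z_T^2+T\|\mu\|^2)$ on $\mathcal A$. Also $TE[W^2;\mathcal A^c]\le4r^2T\Pr(\mathcal R\setminus\mathcal A)\to0$. By Lemma 3, $T\nu\le C+o(T\nu)$. So $T\nu$ is bounded, $TE\|\mu\|^2\to0$, and $TW^2$ is uniformly integrable.

The Lipschitz bound gives $|\psi|\le K$, so $\xi_{K'}(y)=y-\psi(y-S)$ for all $K'\ge K$. Lemma 6, tightness of $\hat A-Y$ and uniform integrability yield (A.8). The remaining claim follows from $E[W\mid z]=0$. □

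### A.3. Proofs of the main results

*Proof of Theorem 1.* By Lemma 3, $\Pr(\mathcal R)\to1$ and $\|\delta_j\|^2\Pr(\mathcal R)\le E\|\mu\|^2\to0$. So $b$ is interior to $\mathcal B$. For a unit vector $k$ and small $\epsilon>0$, replace $b_j$ by $b_j+\epsilon k$ and $\gamma_j$ by $\gamma_j-\epsilon k'\tilde x_j$. This is feasible, and it lowers each $\eta_{tj}$ by $\epsilon k'\Pi_jX_t$.

On $\mathcal A$, bound the new inner minimum from above as follows. Keep $v=W$, unless $W$ equals some $\eta_{tj}$, in which case move $v$ with that kink. In the first case directly, and in the second by (A.5), the objective changes by

$$\epsilon\,\omega_j\sum_t(\Lambda_{tj}-\tau_j)k'\Pi_jX_t+o(\epsilon).$$

Everywhere, the inner minimum changes by at most $CT\epsilon$ in absolute value. Since $M_T$ cannot decrease, the reverse Fatou lemma, applied with $k$ and $-k$, gives

$$\Big\|E\Big[\frac1T\sum_t\Pi_jX_t(\Lambda_{tj}-\tau_j);\mathcal R\Big]\Big\|\le C\Pr(\mathcal A^c)=o(\nu).$$

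Substituting Lemma 5 and using Lemma 3,

$$E\big[\Pi_j\hat\Omega_j(\mu_j+\zeta_j\iota_j)+\tfrac12\Pi_j\hat d_jW^2;\ \mathcal R\big]=o(\nu).$$

Replacing $\hat\Omega_j,\hat d_j$ by $\Omega_j,d_j$ costs at most $CT^{-1/2}(E\|\mu\|^2)^{1/2}+CT^{-1/8}\nu=o(\nu)$.

Now $\Pi_j\Omega_j=(0,\ \Pi_j\Omega_j\Pi_j')$. So both $\zeta_j$ and the intercept component of $\mu_j$ drop out, and we are left with

$$(\Gamma_j+o(1))\delta_j+\tfrac12E[\Pi_jd_jW^2]=o(\nu).$$

The matrix $\Gamma_j$ is uniformly nonsingular. Hence

$$\delta_j=E[B_jW^2]+o(\nu). \tag{A.9}$$

On $\mathcal A$, $|\Delta-W|\le\|\mu\|$. Lemma 3 and the Cauchy–Schwarz inequality give $E|(\Delta^2\wedge1)-W^2|=o(\nu)$, which completes the proof. □

*Proof of Theorem 2.* By passing to subsequences, we may assume that $T\nu$ either diverges or is bounded. If it diverges, (A.9) and $h'B_j\ge c_0$ give $Th'\delta_j\to\infty$.

Suppose that it is bounded, and put $\lambda=h'B_j\sigma^2$, a bounded positive function of the type. By (A.9),

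$$Th'\delta_j=E[\lambda(\hat A-A)^2]+o(1).$$

Fix $K\ge1$ and write $\xi=\xi_{K^2}(Y)$. Since $\Pr(|\hat A-Y|>K^2)\le C/K^4$, Lemma 6 gives

$$E[\lambda(\hat A-A)^2]\ge E\big[\lambda\{(\xi-A)^2\wedge K^2\}\big]-C/K^2-o(1).$$

Let $\bar\xi$ be the projection of $\xi$ onto $[Y-K/2,Y+K/2]$. If $|Z|\le K/2$, then $|\bar\xi-A|\le|\xi-A|\wedge K$. Otherwise $|\bar\xi-A|\le2|Z|$. As $\bar\xi$ is a function of $(Y,z)$, and $a$ is independent of $z$,

$$R(\pi,\varsigma)\le E[(\bar\xi-A)^2\mid z]\le E[(\xi-A)^2\wedge K^2\mid z]+4E[Z^2;|Z|>K/2].$$

Combine the last three displays, and let $T\to\infty$ and then $K\to\infty$. □

*Proof of Theorem 3.* Fix $K\ge1$ and use the penalty $P_K$.

*Step 1: the induced shrinkage rule.* The function $-\log q_K$ is nonnegative and $K$-Lipschitz, and it tends to infinity with $|y|$. The rescaled penalty $\tilde P(\alpha)=\sup_v\{-\log q_K(\alpha+v)-v^2/2\}$ inherits these properties.

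The function $\Xi(y)=y^2/2+\log q_K(y)$ is differentiable. It is also convex, because $e^\Xi$ is a mixture of the log-convex functions $\exp\{y^2/2-\mathrm{Hub}_K(y-A)\}$. Its convex conjugate is $\tilde P(\alpha)+\alpha^2/2$. By Fenchel duality,

$$\min_\alpha\{\tfrac12(\alpha-y)^2+\tilde P(\alpha)\}=-\log q_K(y),\qquad \psi=-q_K'/q_K. \tag{A.10}$$

*Step 2: the fitted controls do not misplace the penalty.* By Lemmas 3 and 7, (A.7) and (A.10), the optimal value satisfies

$$\begin{aligned}E[TL(\hat\theta)+P(\hat a)]&=E\tfrac VH\big[\tfrac12(\hat A-Y)^2-\tfrac12Z^2+\tilde P(\hat A-S)\big]+o(1)\\&\ge E\tfrac VH\big[-\log q_K(Y-S)-\tfrac12Z^2\big]+o(1).\end{aligned}$$

Compare it with the true slopes and controls, together with the choice $\alpha=\varsigma(Y-\psi(Y))$. The error vector is $\varsigma v\iota$, where $v=Z-\psi(Y)$ and $|v|\le|Z|+K$. If $z$ is typical, $\mathcal E$ holds and $|Z|\le T^{1/8}$, then (A.3) bounds $T|L-Q|$ at this vector by $O(T^{-1/8})(1+|Z|^3)$. The complementary event has probability $O(T^{-3/2})$, and on it $T|L-Q|\le C\sqrt T(1+v^2)$. By the Cauchy–Schwarz inequality, it contributes $O(T^{-1/4})$.

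The competitor's value is therefore $E\frac VH[-\log q_K(Y)-\frac12Z^2]+o(1)$. Optimality gives

$$E\Big[\frac VH\log\frac{q_K(Y)}{q_K(Y-S)}\Big]\le o(1).$$

Let $q$ be the density of $Y$ given $z$, let $\tilde q=q_K(\cdot-S)$, and put $\mathrm{KL}=\int q\log(q/\tilde q)\ge0$. Integrating the tails of $e^{-\mathrm{Hub}_K}$ shows that $\varphi\le(1+e^{-K^2/2})\varphi_K$. Hence $\int q\log(q/q_K)\le e^{-K^2/2}$. Since $V/H$ is bounded above and away from zero,

$$E\,\mathrm{KL}\le Ce^{-K^2/2}+o(1). \tag{A.11}$$

Here and in the rest of this proof, $C$ does not depend on $K$.

*Step 3: the risk is nearly the Bayes risk.* As in empirical Bayes theory (Jiang and Zhang 2009), we bound the excess risk by a distance between marginal densities. For $|\phi|\le K$, let $\mathcal J(\phi,q)=1+\int(\phi^2q+2\phi q')$. Since $E[Z\mid Y,z]=-(q'/q)(Y)$,

$$\mathcal J(\phi,q)=E[(Z-\phi(Y))^2\mid z]\ge R(\pi,\varsigma).$$

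Integration by parts gives $\|\varphi''\|_1,\|\varphi_K''\|_1\le2$, and so $\|q''\|_1,\|\tilde q''\|_1\le2$. Apply Landau's inequality $\|f'\|_1\le2(\|f\|_1\|f''\|_1)^{1/2}$ to $q-\tilde q$, and then Pinsker's inequality. This gives

$$|\mathcal J(\phi,q)-\mathcal J(\phi,\tilde q)|\le K^2\|q-\tilde q\|_1+2K\|q'-\tilde q'\|_1\le CK^2\,\mathrm{KL}^{1/4}.$$

The function $\psi(\cdot-S)=-\tilde q'/\tilde q$ minimizes $\mathcal J(\cdot,\tilde q)$. Let $\phi_0$ be $-q'/q$ clipped to $[-K,K]$. By Jensen's inequality, $\mathcal J(\phi_0,q)\le R(\pi,\varsigma)+E(|Z|-K)_+^2$. It follows that

$$0\le\mathcal J(\psi(\cdot-S),q)-R(\pi,\varsigma)\le E(|Z|-K)_+^2+CK^2\,\mathrm{KL}^{1/4}.$$

Combining this with (A.8), (A.9) and (A.11),

$$\limsup_{T\to\infty}\big\|T\delta_j-E[B_j\sigma^2R(\pi,\varsigma)]\big\|\le CK^2e^{-K^2/8}.$$

This holds for every sequence of minimizers, and hence uniformly over minimizers. Let $K_T\to\infty$ slowly enough, with $K_T\le T^{1/4}$ so that (P1) holds. □

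*Proof of Corollary 1.* For $P=0$, Lemma 7 applies with $\psi=0$, and (A.8) and (A.9) give $T\delta_j=\bar B_j+o(1)$. Since $\varsigma\le C/\sqrt T$, the result of Wu and Verdú quoted in Section 3 gives $R(\pi,\varsigma)\to\varrho$ uniformly over types. Apply Theorems 2 and 3. □

*Proof of Corollary 2.* Here $\tilde P(\alpha)=(\lambda_T/\sqrt{VT})|\alpha|$. Up to a uniformly vanishing error, $\psi$ clips its argument to $[-k,k]$. By (A.8) and (A.9),

$$T\delta_j=E\big[B_j\sigma^2(Z-\psi(Y-S))^2\big]+o(1).$$

The case $k=0$ is immediate, so let $k>0$. Given $z$ and $a\ne0$, the probability that $|Y-S|\le k$ tends to zero uniformly, because the law of $a$ then has no atoms and $\varsigma\to0$. Under this conditioning, Gaussian integration by parts gives

$$E(Z-\psi(Y-S))^2=1+E\psi(Y-S)^2-2\Pr(|Y-S|<k)+o(1)\to1+k^2 .$$

This settles the case $\varrho=1$.

Now let $\varrho<1$. The function $v\mapsto E[\psi(Y-v)\mid z]$ is nonincreasing. By the median condition, at each fixed $v$ it converges, uniformly over types, to $(1-\varrho)E\psi(Z-v)$. This limit has the sign of $-v$ and vanishes only at $v=0$. Lemma 7 therefore forces $S\to0$ in probability. Given $a=0$, the conditional risk then converges in probability to $E(Z-\psi(Z))^2=E(|Z|-k)_+^2$. The conditional risks are bounded, so averaging over the two cases completes the proof. □
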